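\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\I}{\mathrm I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\midd}{mid}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MAD}{MAD}

\title{Two notions of symmetry at once:\\ sharp lower bounds for locating the center of fuzzy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

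\begin{document}
\maketitle

\begin{abstract}
A statistical depth function should be maximal at a center of symmetry. For fuzzy random variables this has been studied separately for $F$-symmetry and for $(\midd,\spr)$-symmetry. We determine the price of asking for both. Among projection depth and the $L^r$-type depths, only those built on a squared $L^2$-type metric comply. For arbitrary estimators of the center we prove matching minimax bounds in the $\rho_2$ metric, given a bound on the scale, $n$ observations and contamination $\eps\le1/10$. If the notion of symmetry is known, the optimal error has order $n^{-1/2}+\eps$. If it can be either one, no estimator is uniformly consistent, and adding a bound on the diameter of the observations yields the order $n^{-1/4}+\eps^{1/2}$. We also find the optimal order under a bound on any moment. Finally, we construct an affine invariant depth whose only maximizer is the center under both notions. When the median absolute deviations are bounded below, its contamination bias has the least order possible for such a depth.
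\end{abstract}

\section{Introduction}

One of the uses of a depth function is to single out a center of the data. Three things can reasonably be asked of that center:
\begin{itemize}
\item[(a)] It agrees with the center of symmetry whenever there is one.
\item[(b)] It moves by $O(\eps)$ when a proportion $\eps$ of the distribution is altered.
\item[(c)] It can be estimated at the rate $n^{-1/2}$ without moment assumptions.
\end{itemize}
For real data of bounded scale, a trimmed mean does all three. In larger spaces, (a) depends on what symmetry means. The multivariate notions considered by Zuo and Serfling \cite{ZS} are nested, so a depth that respects the weakest one respects them all.

For fuzzy data, Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT22} introduced two notions, and neither implies the other. In the case of a random interval, \emph{$F$-symmetry} says that each endpoint has a symmetric distribution, and \emph{$(\midd,\spr)$-symmetry} says the same of the midpoint and the radius. In \cite{GNT24} those authors prove maximality at the center for projection depth and two $L^r$-type depths under the first notion, and for two other $L^r$-type depths under the second. An analyst will seldom know which notion the population satisfies. It is therefore natural to ask whether those results can be improved so that one robust depth serves for both.

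We show that (a) can be achieved for both notions, but that no method then keeps (b) or (c) uniformly, and we compute the order of the loss. Suppose the distance from an observation to the center has bounded scale and bounded $q$th moment, where $q=0$ means no moment condition. Consider three models: no further restriction ($k=0$), a center of bounded diameter ($k=1$), and observations of bounded diameter ($k=2$). If the notion of symmetry is known, the minimax error in the $L^2$ metric $\rho_2$ has order $n^{-1/2}+\eps$ in all of them. If it is unknown and $q+k>1$, the order is
$$
n^{-1/2}+n^{-\frac{q+1}{q+4}}+\Bigl(\eps+\frac1n\Bigr)^{1-\frac1{q+k}}.
$$
Theorem \ref{minimax} proves this and settles the remaining cases as well. Thus the dependence on $\eps$ is never linear, and for $\eps=0$ the rate $n^{-1/2}$ is attainable exactly when $q\ge2$. The lower bounds come from explicit pairs of random intervals.

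The closest earlier results are those of \cite{GNT24}. The maximizers of several fuzzy depths are identified in \cite{GNTmed} and related there to the median of Sinova et al.\ \cite{Sinova}. Consistency of the maximizer of Tukey depth is proved in \cite{GNT26}. We know of no previous lower bound that involves both symmetries. That a known symmetry can replace moment conditions goes back to Huber \cite{Huber}; see \cite{NST} for high-dimensional results. In contrast, for $k=0$ and $q>1$ our rate is that of estimating a mean with no symmetry at all (see \cite{DLLO,CTBJ}).

Several ideas are borrowed. Our example for $k=0$ truncates a known phenomenon: two variables symmetric about zero can have a sum symmetric about another point \cite{ChenShepp,RubinSellke}. The models $k=1,2$ exclude that example and need different constructions. Proposition \ref{unique} is an instance of Simons' observation \cite{Simons} that the expectation of a sum of two variables depends only on their marginals. We use the two-point method \cite{Tsybakov}, Huber's estimators, and selection between estimators in the spirit of Hogg \cite{Hogg}. The effect on minimax risk of joining two models was studied for Gaussian observations by Cai and Low \cite{CaiLow}.

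Section \ref{prelim} fixes the notation. Section \ref{Lr} decides which of the depths in \cite{GNT24} respect which symmetry, and Section \ref{AP} introduces a projection depth that respects both. The lower bounds and optimal rates are in Section \ref{lower}. Proofs are collected in Section \ref{proofs}, and Section \ref{final} discusses the scope of the results.

\section{Notation and preliminaries}\label{prelim}

\subsection{Fuzzy sets and metrics}

Let $\Fc$ be the class of fuzzy sets $A$ on $\R^p$ whose levels $A_\alpha$, $\alpha\in[0,1]$, are non-empty, compact and convex, $A_0$ being the closed support. For $z=(u,\alpha)\in\mathbb S^{p-1}\times[0,1]$ put $s_A(z)=\max_{x\in A_\alpha}\langle u,x\rangle$ and
$$
\midd(s_A)(z)=\frac{s_A(u,\alpha)-s_A(-u,\alpha)}2,\qquad
\spr(s_A)(z)=\frac{s_A(u,\alpha)+s_A(-u,\alpha)}2\ge0.
$$
The number $w(A)=\sup_z\spr(s_A)(z)$ is half the diameter of $A_0$, and $\|A_0\|=\sup_z|s_A(z)|$. Operations act levelwise, so for a regular matrix $Q$
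\begin{equation}\label{affine}
s_{QA+B}(u,\alpha)=\|Q^Tu\|\,s_A\bigl(Q^Tu/\|Q^Tu\|,\alpha\bigr)+s_B(u,\alpha).
\end{equation}
Let $\|\cdot\|_r$ be the $L^r$-norm for the uniform probability on $\mathbb S^{p-1}\times[0,1]$. For $r\in[1,\infty)$ and $\theta>0$ we use the metrics $\rho_r(A,B)=\|s_A-s_B\|_r$ and
$$
d_{r,\theta}(A,B)=\bigl(\|\midd(s_A)-\midd(s_B)\|_r^r+\theta\|\spr(s_A)-\spr(s_B)\|_r^r\bigr)^{1/r},
$$
as well as $d_\infty(A,B)=\sup_z|s_A(z)-s_B(z)|\ge\rho_r(A,B)$.

For $m\in\R$ and $s\ge0$, the \emph{segment} $[m\pm s]$ is the indicator function of $\{xe_1:|x-m|\le s\}$. Its support function is $mu_1+s|u_1|$. Two segments whose parameters differ by $(x,y)$ are at $d_\infty$-distance $|x|+|y|$ and at $\rho_2$-distance $((x^2+y^2)/p)^{1/2}$.

\subsection{Fuzzy random variables and symmetry}

A fuzzy random variable $\X$ is a random element of $\Fc$ for the Borel $\sigma$-algebra of the separable metric $\rho_2$. This agrees with the levelwise definition, and $s_\X$ is jointly measurable \cite{Kra}. The quantities $w(\X)$ and $d_\infty(\X,A)$ are suprema over a countable set of values of $z$, so they are measurable. We call $\X$ \emph{bounded} if $\|\X_0\|$ is bounded.

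Following \cite{GNT22}, $\X$ is \emph{$F$-symmetric} about $A$ if $s_\X(z)$ is symmetric about $s_A(z)$ for each $z$. It is \emph{$(\midd,\spr)$-symmetric} about $A$ if, for each $z$, the variables $\midd(s_\X)(z)$ and $\spr(s_\X)(z)$ are symmetric about $\midd(s_A)(z)$ and $\spr(s_A)(z)$, respectively. For a random segment $[M\pm S]$, the first notion amounts to symmetry of each of $M+S$ and $M-S$, and the second to symmetry of each of $M$ and $S$.

We call $\X$ \emph{symmetric} if it satisfies at least one of the two definitions. Its \emph{center} is then well defined, with no integrability assumption.

\begin{proposition}\label{unique}
If $\X$ is $F$-symmetric about $A$ and $(\midd,\spr)$-symmetric about $B$, then $A=B$.
\end{proposition}

We write $d_{TV}$ for the total variation distance between distributions (the supremum of the differences of probabilities), $\chi^2$ for the chi-square divergence, and $d_K$ for the Kolmogorov distance between distributions on $\R$. Random variables will stand for their distributions in this notation.

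\subsection{Depth functions}

The following properties of a function $D(\cdot;\cdot)$ were proposed in \cite{GNT22}. In P3a--P4b, $A$ is any maximizer of $D(\cdot;\X)$ and $d$ is a metric.
\begin{itemize}
\item[\bf P1.] $D(QB+B';Q\X+B')=D(B;\X)$ for regular $Q$ and all $B,B'$.
\item[\bf P2.] A center of symmetry of $\X$, for a stated notion, maximizes $D(\cdot;\X)$.
\item[\bf P3a.] $D((1-\lambda)A+\lambda B;\X)\ge D(B;\X)$ for $\lambda\in[0,1]$.
\item[\bf P3b.] $D(B;\X)\ge D(B';\X)$ if $d(A,B')=d(A,B)+d(B,B')$.
\item[\bf P4a.] $D(A+\lambda B;\X)\to0$ as $\lambda\to\infty$, for $B\neq\I_{\{0\}}$.
\item[\bf P4b.] $D(B_n;\X)\to0$ if $d(A,B_n)\to\infty$.
\end{itemize}
The projection depth of \cite{GNT24} is
$$
D_{FP}(A;\X)=\Bigl(1+\sup_z\frac{|s_A(z)-\med(s_\X(z))|}{\MAD(s_\X(z))}\Bigr)^{-1},
$$
where $\MAD$ is the median absolute deviation. We read $0/0=0$ and $x/0=\infty$ for $x>0$. The $L^r$-type depths of \cite{GNT24} have the form
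\begin{equation}\label{loss}
D(A;\X)=(1+\E[L(A,\X)])^{-1}.
\end{equation}
They are denoted by $D_r$, $RD_r$, $D_r^\theta$ and $RD_r^\theta$ when $L$ is $\rho_r$, $\rho_r^r$, $d_{r,\theta}$ and $d_{r,\theta}^r$, respectively. Each is considered for all $\X$ that make the expectation finite.

\subsection{Classes of symmetric distributions}

\begin{definition}
Let $q\in[0,\infty)$. The class $\Hc_{q,0}$ consists of the symmetric $\X$ such that, with $A$ the center and $Z=d_\infty(\X,A)$,
$$
\Pp(Z>1)\le1/10\qquad\text{and}\qquad\E[Z^q]\le1.
$$
The second condition is void for $q=0$. The class $\Hc_{q,1}$ requires in addition $w(A)\le1$, and $\Hc_{q,2}\subseteq\Hc_{q,1}$ requires also $w(\X)\le1$ almost surely. The subclasses of $F$-symmetric and of $(\midd,\spr)$-symmetric variables are $\Hc^F_{q,k}$ and $\Hc^{ms}_{q,k}$.
\end{definition}

Our bounds are expressed through the functions
$$
\omega_{q,k}(x)=\begin{cases}
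x^{1-1/(q+k)}&\text{if }q+k>1,\\
1/\log(2+1/x)&\text{if }(q,k)=(1,0),\\
1&\text{otherwise,}
\end{cases}\qquad x>0.
$$
The letters $c,C$ denote positive constants that depend at most on $p$ and $q$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{$L^r$-type depths and maximality at the center}\label{Lr}

For a depth of the form \eqref{loss}, each symmetry forces the loss to split along the corresponding coordinates, up to a bilinear term.

\begin{theorem}\label{quadratic}
Let $D$ have the form \eqref{loss}, with $L([m\pm s],[m'\pm s'])=\ell(m'-m,s'-s)$ for a continuous $\ell:\R^2\to[0,\infty)$ with $\ell(0)=0$. Suppose $D$ satisfies P2 for bounded random segments and one of the two notions. Then there is $b\in\R$ such that
\begin{equation}\label{split}
\ell(xv+yv')=\ell(xv)+\ell(yv')+bxy\qquad(x,y\in\R),
\end{equation}
where $v=(1,0)$, $v'=(0,1)$ for $(\midd,\spr)$-symmetry and $v=(1,1)$, $v'=(1,-1)$ for $F$-symmetry. If P2 holds for both notions, $\ell$ is a quadratic form.
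\end{theorem}

This gives the exact range of validity of the maximality statements in \cite[Theorem 3.3 and Propositions 4.15--4.18]{GNT24}.

\begin{corollary}\label{table}
For $r\in[1,\infty)$ and $\theta>0$, property P2 holds as follows.
\begin{center}
\upshape
\begin{tabular}{|l|ccccc|}
\hline
&$D_{FP}$&$D_r$&$RD_r$&$D_r^\theta$&$RD_r^\theta$\\
\hline
$F$-symmetry&yes&iff $r=1$&yes&no&iff $r=2$\\
$(\midd,\spr)$-symmetry&no&no&iff $r=2$&iff $r=1$&yes\\
\hline
\end{tabular}
\end{center}
\end{corollary}

Only $RD_2$ and $RD_2^\theta$ respect both notions. Their maximizer is the mean, which a single observation can move arbitrarily far.

\section{Adaptive projection depth and its properties}\label{AP}

\subsection{Definition}

Projection depth can be modified to respect both notions. For a real random variable $W$ with quantile function $F_W^{-1}$, define the interquartile mean and the asymmetry by
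$$
\mu(W)=2\int_{1/4}^{3/4}F_W^{-1}(t)\,dt,\qquad
\delta(W)=\inf_{b\in\R}d_K(W,2b-W).
$$

\begin{definition}
Let $\X$ be any fuzzy random variable. For each $z$, put $M=\midd(s_\X)(z)$, $S=\spr(s_\X)(z)$ and
$$
m_\X(z)=\begin{cases}
\mu(M+S)&\text{if }\max\{\delta(M+S),\delta(M-S)\}\le\max\{\delta(M),\delta(S)\},\\
\mu(M)+\mu(S)&\text{otherwise.}
\end{cases}
$$
The \emph{adaptive projection depth} is $D_{AP}(A;\X)=(1+O(A;\X))^{-1}$, where
$$
O(A;\X)=\sup_z\frac{|s_A(z)-m_\X(z)|}{\MAD(s_\X(z))}.
$$
\end{definition}

\subsection{Properties}

\begin{theorem}\label{axioms}
On the class of all fuzzy random variables, $D_{AP}$ satisfies P1, P3a and P4a. It satisfies P3b for $\rho_r$ with $r\in(1,\infty)$, and P4b for $d_\infty$ and every $\rho_r$. It satisfies P2 for both notions of symmetry, and in both cases the center is the only maximizer.
\end{theorem}

The definition involves neither $q$ nor $k$, but the effect of contamination decreases as they grow.

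\begin{theorem}\label{bias}
Let $\X\in\Hc_{q,k}$ have center $A$, let $\eps\in(0,1/20]$, and let $d_{TV}(\X,\Y)\le\eps$. Suppose $\MAD(s_\Y(z))\ge\tau>0$ for all $z$. Then every $B$ with $D_{AP}(B;\Y)\ge D_{AP}(A;\Y)$, and in particular every maximizer, satisfies
$$
d_\infty(A,B)\le\frac C\tau\,\omega_{q,\min\{k,1\}}(\eps).
$$
\end{theorem}

The bound is of larger order than $\eps$. The next section shows that this is unavoidable.

\section{Lower bounds and optimal rates}\label{lower}

\subsection{Close distributions with distant centers}

\begin{example}
Let $N\ge1$. Take $2N+2$ copies of the interval $[-1/2,1/2]$, the points $-N,\ldots,N$, and one more observation.

If the last observation is $[-N-1,N+1]$, the right endpoints are $-N,\ldots,N+1$ together with copies of $1/2$, and the left endpoints are their opposites. The sample is then $F$-symmetric about $[-1/2,1/2]$. If the last observation is the point $0$, the midpoints are symmetric about $0$, half of the radii equal $0$ and half equal $1/2$. The sample is then $(\midd,\spr)$-symmetric about $[-1/4,1/4]$. So one observation out of $4N+4$ halves the length of the center.
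\end{example}

\begin{theorem}\label{pairs}
Let $q\ge0$ and $k\in\{0,1,2\}$. There are $c,\tau>0$, depending only on $p$ and $q$, such that the following hold for every $\eps\in(0,1]$.
\begin{itemize}
\item[(i)] There are $\X\in\Hc^F_{q,k}$ and $\X'\in\Hc^{ms}_{q,k}$, with centers $A$ and $A'$, such that
$$
d_{TV}(\X,\X')\le\eps,\qquad\rho_2(A,A')\ge c\,\omega_{q,k}(\eps).
$$
The support functions of both have $\MAD$ at least $\tau$ at every $z$. If $k\le1$ both variables are bounded, and if $k=1$ then $\X'\in\Hc^{ms}_{q,2}$.
\item[(ii)] There are $\X\in\Hc^F_{q,2}$ and $\X'\in\Hc^{ms}_{q,2}$, with centers $A$ and $A'$, such that
$$
\chi^2(\X,\X')\le\eps,\qquad\rho_2(A,A')\ge c\,\eps^{(q+1)/(q+4)}.
$$
\end{itemize}
\end{theorem}

Apply (i) with $\min\{k,1\}$ in place of $k$, and regard the $F$-symmetric variable as a contamination of the other. It follows that the order in Theorem \ref{bias} is optimal.

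\begin{corollary}
Let $D$ be any depth function whose only maximizer, for every bounded symmetric variable, is the center. For all $q\ge0$, $k\in\{0,1,2\}$ and $\eps\in(0,1]$ there are $\X\in\Hc_{q,k}$ and $\Y$, with $d_{TV}(\X,\Y)\le\eps$ and $\inf_z\MAD(s_\Y(z))\ge\tau$, such that the maximizer of $D(\cdot;\Y)$ is at $\rho_2$-distance at least $c\,\omega_{q,\min\{k,1\}}(\eps)$ from the center of $\X$. Here $c$ and $\tau$ are those of Theorem \ref{pairs}.
\end{corollary}

\subsection{Estimation of the center}

We now allow every estimator, whether or not it comes from a depth.

\begin{definition}
For a class $\Hc$ of symmetric variables, the \emph{minimax error} $\mathcal R_{n,\eps}(\Hc)$ is the infimum of the $t>0$ for which some measurable $\hat A:\Fc^n\to\Fc$ satisfies
$$
\Pp\bigl(\rho_2(\hat A(\Y_1,\ldots,\Y_n),A)>t\bigr)\le1/4
$$
whenever $\X\in\Hc$ has center $A$ and $\Y_1,\ldots,\Y_n$ are i.i.d.\ with $d_{TV}(\X,\Y_1)\le\eps$.
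\end{definition}

\begin{theorem}\label{minimax}
Let $q\ge0$, $k\in\{0,1,2\}$, $n\ge1$ and $\eps\in[0,1/10]$. Then
$$
\mathcal R_{n,\eps}(\Hc^F_{q,k})\asymp\mathcal R_{n,\eps}(\Hc^{ms}_{q,k})\asymp n^{-1/2}+\eps,
$$
whereas for the union of the two classes
$$
\mathcal R_{n,\eps}(\Hc_{q,k})\asymp n^{-1/2}+n^{-\frac{q+1}{q+4}}+\omega_{q,k}\Bigl(\eps+\frac1n\Bigr).
$$
\end{theorem}

For $\eps=0$ the last order is as follows. An entry $1$ means that no estimator is uniformly consistent.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|cccccc|}
\hline
&$q=0$&$0<q\le\frac12$&$\frac12<q<1$&$q=1$&$1<q<2$&$q\ge2$\\
\hline
$k=0$&$1$&$1$&$1$&$1/\log(n+2)$&$n^{-\frac{q-1}q}$&$n^{-1/2}$\\
$k=1$&$1$&$n^{-\frac q{q+1}}$&$n^{-\frac{q+1}{q+4}}$&$n^{-2/5}$&$n^{-\frac{q+1}{q+4}}$&$n^{-1/2}$\\
$k=2$&$n^{-1/4}$&$n^{-\frac{q+1}{q+4}}$&$n^{-\frac{q+1}{q+4}}$&$n^{-2/5}$&$n^{-\frac{q+1}{q+4}}$&$n^{-1/2}$\\
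\hline
\end{tabular}
\end{center}

\section{Proofs}\label{proofs}

For $T>0$ let $\psi_T$ be the odd function with $\psi_T'(x)=\min\{1,(2-|x|/T)_+\}$. It is non-decreasing and $1$-Lipschitz. It equals $x$ on $[-T,T]$ and $\pm3T/2$ outside $(-2T,2T)$, and its derivative is $(1/T)$-Lipschitz. Integration by parts gives
\begin{equation}\label{psiK}
|\E[\psi_T(W)]-\E[\psi_T(W')]|\le3T\,d_K(W,W').
\end{equation}
Once $\X$ and $z$ are fixed, $M$ and $S$ stand for $\midd(s_\X)(z)$ and $\spr(s_\X)(z)$.

\begin{proof}[Proof of Proposition \ref{unique}]
Fix $z$ and put $m=\midd(s_B)(z)$, $s=\spr(s_B)(z)$ and $b=s_A(z)$. Being non-negative and symmetric about $s$, the variable $S$ lies in $[0,2s]$ and has mean $s$. By the two symmetries and bounded convergence as $T\to\infty$,
$$
0=\E[\psi_T(M+S-b)-\psi_T(M-m)]\longrightarrow\E[S+m-b]=s_B(z)-s_A(z).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{quadratic}]
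Call a bounded random vector $\xi$ in $\R^2$ admissible if each of its coordinates in the basis $v,v'$ is symmetric about $0$. Property P2 for $[\xi_1\pm(s+\xi_2)]$, with $s$ arbitrarily large, shows that $x\mapsto\E[\ell(\xi-x)]$ is minimal at $x=0$.

Let $\varphi$ be a smooth, even, compactly supported density and put $\ell_\varphi=\ell*\varphi$. Adding an independent vector with density $\varphi$ preserves admissibility. Hence $\E[\nabla\ell_\varphi(\xi)]=0$ for every admissible $\xi$. Taking $\xi$ uniform on two opposite points shows that $\nabla\ell_\varphi$ is odd. Taking it uniform on $xv+yv'$, $-xv$ and $-yv'$ then gives
$$
\nabla\ell_\varphi(xv+yv')=\nabla\ell_\varphi(xv)+\nabla\ell_\varphi(yv').
$$
So $\partial_v\partial_{v'}\ell_\varphi$ has zero gradient, and $\ell_\varphi-\ell_\varphi(0)$ satisfies \eqref{split} for some $b$. As the support of $\varphi$ shrinks to the origin, $\ell_\varphi\to\ell$ locally uniformly, which proves \eqref{split}.

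If P2 holds for both notions, $\partial_1\partial_2\ell_\varphi$ and $(\partial_1^2-\partial_2^2)\ell_\varphi$ are constant. All third derivatives of $\ell_\varphi$ then vanish. Its gradient being odd, $\ell_\varphi-\ell_\varphi(0)$ is a quadratic form, and so is the limit $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{table}]
\emph{Positive entries.} The entry for $D_{FP}$ is in \cite[Theorem 3.3]{GNT24}. If $W$ is symmetric about $b$ and has a finite $r$th moment, the convex function $x\mapsto\E[|W-x|^r]$ is symmetric about $b$, so it is minimal there. Integrating over $z$ proves P2 for $RD_r$ under $F$-symmetry and for $RD_r^\theta$ under $(\midd,\spr)$-symmetry. For a square integrable variable, either symmetry gives $\E[M]=\midd(s_A)(z)$ and $\E[S]=\spr(s_A)(z)$. Since means minimize expected squared distances, $RD_2$ and $RD_2^\theta$ satisfy P2 for both notions.

\emph{Negative entries.} Up to a positive factor, the losses are
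$$
\ell(x,y)=\Bigl(\frac{|x+y|^r+|x-y|^r}2\Bigr)^{j/r}\quad\text{and}\quad
\ell(x,y)=(|x|^r+\theta|y|^r)^{j/r},\qquad j\in\{1,r\}.
$$
Add the cases $(x,y)=(1,1)$ and $(1,-1)$ of \eqref{split}. We find that $(\midd,\spr)$-symmetry requires $\ell(1,1)=\ell(1,0)+\ell(0,1)$, and that $F$-symmetry requires $\ell(2,0)+\ell(0,2)=4\ell(1,1)$.

For the first loss these conditions read $j-j/r=1$ and $j=r$, respectively. For the second they read
$$
(1+\theta)^{j/r}=1+\theta^{j/r}\qquad\text{and}\qquad2^j(1+\theta^{j/r})=4(1+\theta)^{j/r}.
$$
The former forces $j=r$. The latter fails for $j=1$ and forces $r=2$ if $j=r$.

Finally, the uniform distribution on $[3\pm2]$, $[-3\pm1]$ and $[0\pm0]$ is $(\midd,\spr)$-symmetric about $[0\pm1]$. Both endpoints have median $0$, so $[0\pm0]$ has projection depth $1$, while that of $[0\pm1]$ is $1/2$.
\end{proof}

The remaining upper bounds rest on three lemmas. For symmetric $\X$ with center $A$ and fixed $z$, write
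$$
U=M-\midd(s_A)(z),\qquad V=S-\spr(s_A)(z),\qquad\mathcal W=\{U,V,U+V,U-V\}.
$$
Then $|U|+|V|\le Z=d_\infty(\X,A)$. Either $U$ and $V$, or $U+V$ and $U-V$, are symmetric about $0$.

\begin{lemma}\label{score}
Put $e_T=\E[\min\{|V|,T\}\,\I_{\{Z>T\}}]$. Then $|\E[\psi_T(W)]|\le5e_T$ for every $W\in\mathcal W$. Moreover,
\begin{equation}\label{second}
|\E[\psi_T(U)]|\le3\,\E[\min\{V^2/T,T\}\,\I_{\{Z>T\}}].
\end{equation}
\end{lemma}

\begin{proof}
Let $R_\pm=\psi_T(U\pm V)-\psi_T(U)\mp\psi_T(V)$. These variables vanish if $Z\le T$, and $|R_\pm|\le\min\{2|V|,9T/2\}$. Under $(\midd,\spr)$-symmetry, $\E[\psi_T(U)]=\E[\psi_T(V)]=0$ and $\E[\psi_T(U\pm V)]=\E[R_\pm]$. Under $F$-symmetry, $\E[\psi_T(U\pm V)]=0$, whence
$$
\E[\psi_T(U)]=-\tfrac12\E[R_++R_-],\qquad\E[\psi_T(V)]=\tfrac12\E[R_--R_+].
$$
This proves the first claim. For \eqref{second}, note that $R_++R_-=\psi_T(U+V)+\psi_T(U-V)-2\psi_T(U)$ has absolute value at most $\min\{V^2/T,6T\}$.
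\end{proof}

The functional $\mu$ is affine equivariant, and $\delta$ is invariant under non-constant affine maps. By the triangle inequality, $|\delta(W)-\delta(W')|\le2d_K(W,W')$.

\begin{lemma}\label{real}
Let $W$ and $W'$ be real random variables.
\begin{itemize}
\item[(i)] If $\Pp(|W|>l)<1/4$ and $\Pp(|W'|>l)<1/4$, then $|\mu(W)|\le l$ and $|\mu(W)-\mu(W')|\le4l\,d_K(W,W')$.
\item[(ii)] If $\Pp(|W|>1)\le1/10$ and $T\ge2$, then $|\mu(W)|\le5T\delta(W)+2|\E[\psi_T(W)]|$.
\item[(iii)] If $\Pp(|W|>1)\le1/10$ and $W\ge-1$, then $\Pp(W>3)\le\delta(W)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H(t)=\min\{1,2(t-1/4)_+\}$. Then $\mu(W)$ is the mean of the distribution function $H\circ F_W$, which is concentrated on $[-l,l]$. Thus $\mu(W)=l-\int_{-l}^lH(F_W(x))\,dx$, and (i) follows because $H$ is $2$-Lipschitz.

Claims (ii) and (iii) are immediate if $\delta(W)\ge1/2$. Otherwise take any $b$ with $\kappa=d_K(W,2b-W)<1/2$. Then $|b|\le1$, since if $[-1,1]$ and $[2b-1,2b+1]$ were disjoint we would have $\kappa\ge4/5$. By (i) with $l=3$,
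$$
2|\mu(W)-b|=|\mu(W)-\mu(2b-W)|\le12\kappa.
$$
By \eqref{psiK} applied to $W-b$ and $b-W$, we have $2|\E[\psi_T(W-b)]|\le3T\kappa$. Since $\psi_T$ is non-decreasing and is the identity on $[-2,2]$,
$$
\tfrac9{10}|b|\le|\E[\psi_T(W)]-\E[\psi_T(W-b)]|\le|\E[\psi_T(W)]|+\tfrac32T\kappa.
$$
Hence $|\mu(W)|\le5T\kappa+2|\E[\psi_T(W)]|$. If $W\ge-1$, then $2b-W\le3$, so $\Pp(W>3)\le\kappa$. Taking the infimum over $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{axioms}]
\emph{Property P1.} Put $u'=Q^Tu/\|Q^Tu\|$. The map $u\mapsto u'$ is an odd bijection of the sphere. By \eqref{affine}, the variables $M$, $S$ and $M\pm S$ of $Q\X+B'$ at $(u,\alpha)$ are those of $\X$ at $(u',\alpha)$, multiplied by $\|Q^Tu\|$ and shifted by the corresponding constants of $B'$. Their asymmetries are unchanged, so $m_\X$ transforms by the rule \eqref{affine}. The shift and the factor cancel in the quotient that defines $O$.

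\emph{Property P2.} It suffices to show $m_\X=s_A$, for then $O(B;\X)=0$ if and only if $B=A$. Under $F$-symmetry the first formula for $m_\X(z)$ applies and gives $s_A(z)$. Under $(\midd,\spr)$-symmetry the second formula gives $s_A(z)$, and the first is used only if $\delta(U+V)=0$. In that case rescale $\X$ so that $\Pp(Z>1)\le1/10$. Lemmas \ref{score} and \ref{real}(ii) give $|\mu(U+V)|\le10e_T$ for all $T\ge2$. The variable $V$ is bounded, being symmetric and bounded below, so $e_T\to0$. Therefore $\mu(M+S)=s_A(z)$.

\emph{Properties P3a and P3b.} The function $O(\cdot;\X)$ is a supremum of convex functions of the support function, which gives P3a. If $r\in(1,\infty)$, the equality case of Minkowski's inequality shows that $B$ in P3b is a convex combination of $A$ and $B'$, so P3a applies. This is the argument used in \cite{GNT24} for $D_{FP}$.

\emph{Properties P4a and P4b.} Choose $l>0$ with $\Pp(\|\X_0\|>l)<1/4$. Then $|m_\X(z)|\le2l$ and $\MAD(s_\X(z))\le2l$ for all $z$. Hence $O(B;\X)\ge\|B_0\|/(2l)-1$, which tends to infinity along the sequences in both properties.
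\end{proof}

\begin{lemma}\label{stable}
Let $k\in\{0,1\}$, let $\X\in\Hc_{q,k}$ have center $A$, and fix $z$. Given a fuzzy random variable $\Y$, let $W'$ be defined as $W\in\mathcal W$ is, with $\Y$ in place of $\X$ and the same $A$. If $\eta\in(0,1/20]$ and $d_K(W,W')\le\eta$ for all $W\in\mathcal W$, then
$$
|m_\Y(z)-s_A(z)|\le C\omega_{q,k}(\eta).
$$
\end{lemma}

\begin{proof}
The difference $m_\Y(z)-s_A(z)$ is either $\mu(U'+V')$ or $\mu(U')+\mu(V')$. As $\Pp(|W'|>1)\le1/5$, Lemma \ref{real}(i) gives $|\mu(W')|\le1$ and $|\mu(W')-\mu(W)|\le4\eta$. The first bound settles the cases where $\omega_{q,k}=1$. If $\X$ has the symmetry corresponding to the formula selected for $\Y$, the second bound gives an error of at most $8\eta$.

Otherwise $\X$ has the other symmetry. The two asymmetries of $\Y$ for that other notion are then at most $2\eta$, and by the selection rule so are the remaining two. Consequently $\delta(W)\le4\eta$ for all $W\in\mathcal W$. Lemmas \ref{score} and \ref{real}(ii) yield
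$$
|m_\Y(z)-s_A(z)|\le C(T\eta+e_T)\qquad(T\ge2).
$$

If $k=0$ and $q>1$, use $e_T\le T\,\Pp(Z>T)\le T^{1-q}$ and $T=2\eta^{-1/q}$.

If $k=0$ and $q=1$, note that $\sum_{j\ge1}2^j\Pp(Z>2^j)\le2\E[Z]\le2$. With $J=\lfloor\frac12\log_2(1/\eta)\rfloor$, some $T\in\{2,4,\ldots,2^J\}$ has $e_T\le2/J$, and $T\eta\le\sqrt\eta$.

If $k=1$, then $V\ge-1$, so $\Pp(V>3)\le4\eta$ by Lemma \ref{real}(iii). Hence $e_T\le3T^{-q}+4T\eta$, and we take $T=2\eta^{-1/(q+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
Put $\omega=\omega_{q,\min\{k,1\}}(\eps)$. Since $\Hc_{q,2}\subseteq\Hc_{q,1}$ and $d_K\le d_{TV}$, Lemma \ref{stable} gives $\sup_z|m_\Y(z)-s_A(z)|\le C\omega$. Thus $O(B;\Y)\le O(A;\Y)\le C\omega/\tau$. As $\Pp(d_\infty(\Y,A)>1)<1/4$, we have $\tau\le\MAD(s_\Y(z))\le2$. Therefore $\sup_z|s_B(z)-m_\Y(z)|\le2C\omega/\tau$, and the triangle inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pairs}]
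It is enough to treat small $\eps$. We construct random segments that satisfy $\Pp(Z>C)\le1/10$, $\E[Z^q]\le C$, and the required bounds on $w$ with $C$ in place of $1$.

Two operations then finish the proof. First add to both variables an independent point, uniform on the unit ball. This preserves the symmetries, the centers and $w$, increases $Z$ by at most $1$, and does not increase $d_{TV}$ or $\chi^2$. It also gives the support function at each $z$ a density bounded by $C$, so its $\MAD$ is bounded below. Then multiply both variables by a small constant to meet the definition of the classes.

\medskip
\emph{Case $k=0$.} Let $\zeta_1,\zeta_2,\zeta_3$ be independent totally skewed $1$-stable variables, with characteristic function $\exp(-|t|-\frac{2i}\pi t\log|t|)$ \cite{ST}. Multiplying characteristic functions shows that, when $\sum_ja_j=0$, the variable $\sum_ja_j\zeta_j$ is Cauchy with center $-\frac2\pi\sum_ja_j\log|a_j|$. Put $\xi_1=\zeta_1-\zeta_2$ and $\xi_2=\zeta_1-\zeta_3$. Then $\xi_1$, $\xi_2$ and $\xi_1-\xi_2$ are centered at $0$, while $\xi_1+\xi_2$ is centered at $b=-\frac4\pi\log2$.

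For $N\ge3$ let $t_N(x)=\max\{-N,\min\{x,N\}\}$, and put $\xi_+=b+t_N(\xi_1+\xi_2-b)$ and $\xi_-=t_N(\xi_1-\xi_2)$. For $a\in(0,1]$ define
$$
\X=a\Bigl[\frac{\xi_++\xi_-}2\pm\Bigl(2N+\frac{\xi_+-\xi_-}2\Bigr)\Bigr],\qquad
\X'=a\bigl[t_N(\xi_1)\pm(2N+t_N(\xi_2))\bigr].
$$
Both radii are non-negative. The variable $\X$ is $F$-symmetric about $a[\frac b2\pm(2N+\frac b2)]$, and $\X'$ is $(\midd,\spr)$-symmetric about $a[0\pm2N]$. The centers are at distance at least $ca$.

Let $\Xi=\max\{|\xi_1|,|\xi_2|,|\xi_1-\xi_2|,|\xi_1+\xi_2-b|\}$, so that $\Pp(\Xi>t)\le C/t$. The two segments agree when $\Xi\le N$, whence $d_{TV}(\X,\X')\le C/N$. For both of them $Z\le2a\min\{\Xi,N\}$. The $q$th moment of $\min\{\Xi,N\}$ is at most $C$, $C\log N$ or $CN^{q-1}$ according as $q<1$, $q=1$ or $q>1$. Take $a=1$, $a=1/\log N$ or $a=N^{-1+1/q}$, respectively, and $N=C/\eps$.

\medskip
\emph{Case $k=1$.} Let $N\ge1$ and $\gamma=N^{-q}/10$. Let $\sigma$ and $\xi$ be independent and uniform on $[0,1]$ and $[-N,N]$, respectively. Put
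$$
\X'=\bigl[\xi\,\I_{\{\sigma\le\gamma\}}\pm\sigma\bigr].
$$
It is $(\midd,\spr)$-symmetric about $[0\pm\frac12]$, and $w(\X')\le1$. Let $\X=\X'$ except on the event $\{\sigma\le\gamma,\ |\xi|>N-\frac12\}$, which has probability $\gamma/(2N)$. On that event put
$$
\X=\bigl[0\pm(\sigma+2|\xi|-N+\tfrac12)\bigr].
$$
Given $\sigma>\gamma$, the right endpoint of $\X$ is uniform on $[\gamma,1]$. Given $\sigma\le\gamma$, it is the sum of independent uniform variables on $[0,\gamma]$ and $[-N+\frac12,N+\frac12]$. Both conditional distributions are symmetric about $(1+\gamma)/2$. The left endpoint is distributed as the opposite of the right one. So $\X$ is $F$-symmetric about $[0\pm\frac{1+\gamma}2]$.

For both variables $Z\le N+2$, and $Z\le1$ when $\sigma>\gamma$. Thus $\Pp(Z>1)\le1/10$ and $\E[Z^q]\le C$. The total variation distance is at most $N^{-q-1}$, and the centers are at distance at least $cN^{-q}$. Take $N=\eps^{-1/(q+1)}$.

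\medskip
\emph{Case $k=2$ and claim (ii).} We let the radius fluctuate symmetrically, with a probability that depends on the midpoint. This adds a second difference to the density of the endpoints, and we arrange for that difference to be nearly a translation.

For large $T$ put $\gamma=T^{-q}/20$, $a=\gamma/(24T)$ and
$$
\Lambda(x)=(1-|x|)_+,\qquad g(x)=\frac{e^{-|x|/T}}{2T},\qquad f=(1-\gamma)\Lambda+\gamma g.
$$
Fix a $C^2$ function $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Write $\varphi_T(x)=\varphi(x/T)$ and define
$$
\lambda(x)=(1-\gamma)\bigl((a-x)_+-(-x)_+-a\varphi_T(x)\bigr).
$$
Then $0\le\lambda\le a\,\I_{[-T,T]}$. Since $f\ge\gamma/(2eT)\ge4a$ on $[-T,T]$, we have $f-2\lambda\ge f/2$ everywhere.

Let $\Delta\lambda(x)=\lambda(x+1)+\lambda(x-1)-2\lambda(x)$, and likewise for other functions. The operator $\Delta$ maps $(-x)_+$ to $\Lambda$. Therefore
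$$
h:=f(\cdot-a)-f-\Delta\lambda=\gamma\bigl(g(\cdot-a)-g\bigr)+(1-\gamma)a\,\Delta\varphi_T.
$$
The first expression shows $\int h=0$. In the second,
$$
|g(\cdot-a)-g|\le(e^{a/T}-1)g,\qquad|\Delta\varphi_T|\le\|\varphi''\|_\infty T^{-2}\,\I_{[-2T,2T]}\le Cg/T.
$$
Hence
\begin{equation}\label{hbound}
|h|\le C\frac aT\,g\le\frac C{T^2}\,\gamma g.
\end{equation}
In particular $|h|\le f/2$ for large $T$.

Define $\X'$ and $\X$ by giving the joint density of the midpoint and the radius on $\R\times\{0,1,2\}$:
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
radius&$0$&$1$&$2$\\
\hline
$\X'$&$\lambda$&$f-2\lambda$&$\lambda$\\
$\X$&$\lambda$&$f-2\lambda+h$&$\lambda$\\
\hline
\end{tabular}
\end{center}
The midpoint of $\X'$ has the even density $f$, and its radius is symmetric about $1$. So $\X'$ is $(\midd,\spr)$-symmetric about $[0\pm1]$. For $\X$, the right endpoint minus $1$ and the left endpoint plus $1$ both have density $f+h+\Delta\lambda=f(\cdot-a)$. So $\X$ is $F$-symmetric about $[a\pm1]$.

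Both variables have $w\le2$, and their midpoints have densities at most $2f$. Also, $Z$ exceeds the absolute value of the midpoint by at most $2$. Thus $\Pp(Z>3)\le2\gamma\le1/10$ and $\E[Z^q]\le C(1+\gamma T^q)\le C$. By \eqref{hbound},
$$
d_{TV}(\X,\X')=\frac12\int|h|\le CT^{-q-2},\qquad
\chi^2(\X,\X')=\int\frac{h^2}{f-2\lambda}\le2\int\frac{h^2}{\gamma g}\le CT^{-q-4}.
$$
The centers are at distance at least $cT^{-q-1}$. Taking $T=C\eps^{-1/(q+2)}$ proves (i), and taking $T=C\eps^{-1/(q+4)}$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
\emph{Lower bounds.} Suppose $\X,\X'\in\Hc$ have centers $A,A'$ and satisfy
$$
d_{TV}(\X,\X')\le\eps+\frac1{4n}\qquad\text{or}\qquad\chi^2(\X,\X')\le\frac1{4n}.
$$
In the first case, some mixture $\Y$ of the two distributions is within $\eps$ of $\X$ and within $1/(4n)$ of $\X'$. Samples of size $n$ from $\Y$ and from $\X'$ are then at total variation distance at most $1/4$. In the second case take $\Y=\X$, and that distance is at most $\frac12((1+\frac1{4n})^n-1)^{1/2}<1/2$.

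An estimator achieving $t<\rho_2(A,A')/2$ would give the event $\{\rho_2(\hat A,A)\le t\}$ probability at least $3/4$ under $\Y$ and at most $1/4$ under $\X'$. That is impossible, so $\mathcal R_{n,\eps}(\Hc)\ge\rho_2(A,A')/2$.

Let $\xi$ be standard normal. For a small constant $c$, the variables $[c(\xi+a)\pm0]$, $a\in\R$, belong to $\Hc^F_{q,2}\cap\Hc^{ms}_{q,2}$. Those with parameters $0$ and $a$ have $d_{TV}\le|a|$ and $\chi^2=e^{a^2}-1$. This gives the lower bound $c(n^{-1/2}+\eps)$ for every class in the statement. The other two terms for $\Hc_{q,k}$ follow from Theorem \ref{pairs}, since $\omega_{q,k}(x/4)\ge c\,\omega_{q,k}(x)$.

\medskip
\emph{Upper bounds.} Put $\eta=\eps+1/n$. The estimator $\hat A=\Y_1$ shows that every minimax error in the statement is at most $1$. This settles $\Hc_{q,k}$ when $\omega_{q,k}=1$, and lets us assume that $\eta$ is below a small constant.

\smallskip
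\emph{Step 1: reduction to a fixed $z$.} Let $G$ be the event that more than $3n/4$ observations satisfy $d_\infty(\Y_i,A)\le1$. Each does so with probability at least $4/5$, and $n$ is large, so $\Pp(G^c)\le1/25$.

Let $\hat m(z)$ be a function of $z$ and the sample, jointly measurable and bounded in $z$. Say that it has \emph{accuracy} $t$ if $\E[\I_G|\hat m(z)-s_A(z)|^2]\le t^2$ for all $z$. By Fubini's theorem and Markov's inequality, in that case
\begin{equation}\label{markov}
\Pp(\|\hat m-s_A\|_2>5t)\le2/25.
\end{equation}
Fix a $\rho_2$-dense sequence $(B_j)$ in $\Fc$. Let $\hat A$ be the first $B_j$ for which $\|s_{B_j}-\hat m\|_2$ is within $1/n$ of its infimum over $j$. Then $\hat A$ is measurable and $\rho_2(\hat A,A)\le2\|\hat m-s_A\|_2+1/n$. So it suffices to control $\hat m$.

\smallskip
\emph{Step 2: Huber-type estimators.} For $T\ge2$ and real data $x_1,\ldots,x_n$, let $\hat\mu_T$ be the smallest zero of $\Psi(b)=n^{-1}\sum_i\psi_T(x_i-b)$. It is a translation equivariant Borel function of the data.

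Take as data the observed values of $W'$, where $W\in\mathcal W$ and $W'$ is as in Lemma \ref{stable}. On $G$, more than $3n/4$ of them lie in $[-1,1]$. Hence $\Psi(2T+1)<0<\Psi(-2T-1)$, and $|\hat\mu_T|\le2T+1\le5(T-1)$. By monotonicity of $\psi_T$,
$$
|\Psi(0)|=|\Psi(0)-\Psi(\hat\mu_T)|\ge\tfrac34\min\{|\hat\mu_T|,T-1\}\ge\tfrac3{20}|\hat\mu_T|.
$$
Next, $|\E[\psi_T(W')]|\le|\E[\psi_T(W)]|+3T\eps$, and the moment condition gives $\E[\psi_T(W')^2]\le C(T^{(2-q)_+}+T^2\eps)$. These bound the mean and the variance of $\Psi(0)$. Since $(\eps/n)^{1/2}\le\eta$, we obtain
\begin{equation}\label{huber}
\E[\I_G\,\hat\mu_T^2]^{1/2}\le C\bigl(|\E[\psi_T(W)]|+T\eta+T^{(1-q/2)_+}n^{-1/2}\bigr).
\end{equation}
By equivariance, \eqref{huber} bounds the error of $\hat\mu_T$ applied to the uncentered values of the support function, the mid or the spread.

\smallskip
\emph{Step 3: known symmetry.} Under $F$-symmetry apply $\hat\mu_2$ to the values $s_{\Y_i}(z)$, and call the result $\hat m_F(z)$. Under $(\midd,\spr)$-symmetry apply it to the mids and to the spreads, and add the results. The first term of \eqref{huber} vanishes, so the accuracy is $C(n^{-1/2}+\eps)$.

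\smallskip
\emph{Step 4: the case $k=0$.} If $q>1$, apply $\hat\mu_T$ to the $s_{\Y_i}(z)$ with $T=2\eta^{-1/q}$. By Lemma \ref{score}, the first term of \eqref{huber} is at most $5T^{1-q}$. For $q<2$ the last one is at most $T^{1-q/2}\eta^{1/2}$. The accuracy is therefore $C(n^{-1/2}+\eta^{1-1/q})$.

If $q=1$, let $\hat m$ be the function $m_\Y$ of the empirical distribution. It is measurable, because the asymmetry of a real sample depends only on the ordering, with ties, of its pairwise sums. On $G$ its error is at most $2$, by Lemma \ref{real}(i). The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} says that an empirical distribution is at Kolmogorov distance more than $x$ from its population with probability at most $2e^{-2nx^2}$. So, for fixed $z$, Lemma \ref{stable} applies with the bound $\eps+n^{-1/4}\le2\eta^{1/4}$ outside an event of probability at most $8e^{-2\sqrt n}$. As $\omega_{1,0}(2\eta^{1/4})+e^{-\sqrt n}\le C\omega_{1,0}(\eta)$, the accuracy is $C\omega_{1,0}(\eta)$.

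\smallskip
\emph{Step 5: the cases $k=1,2$ when large spreads are rare.} Put $\beta=\Pp(w(\X)>2)$, and assume for now that $\beta\le200\eta$. This holds for $k=2$, where $\beta=0$. Let $\hat m_*(z)$ be the sum of two terms. The first is $\hat\mu_T$ applied to the mids, with
$$
T=2\min\{\eta^{-1/(q+2)},\,n^{1/(q+4)}\}.
$$
The second is the sample mean of $\min\{\spr(s_{\Y_i})(z),2\}$.

We have $|V|\le2$ whenever $w(\X)\le2$. So \eqref{second} gives $|\E[\psi_T(U)]|\le12T^{-q-1}+3T\beta$. By \eqref{huber}, the first term estimates $\midd(s_A)(z)$ with root mean square error on $G$ at most
$$
C\bigl(n^{-1/2}+n^{-\frac{q+1}{q+4}}+\eta^{\frac{q+1}{q+2}}\bigr).
$$

For the second term put $s=\spr(s_A)(z)\in[0,1]$, and let $T'\ge2$. The variables $\min\{S,2\}-s$ and $\psi_{T'}(V)$ agree unless $S>2$, in which case they differ by at most $2T'$. By Lemma \ref{score},
$$
|\E[\min\{S,2\}]-s|\le5e_{T'}+2T'\beta\le10\,\Pp(Z>T')+7T'\beta.
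$$
If $k=2$, letting $T'\to\infty$ shows that the left side vanishes. If $k=1$, taking $T'=2\eta^{-1/(q+1)}$ bounds it by $C\eta^{q/(q+1)}$. Contamination and sampling add at most $2\eps+n^{-1/2}$. Altogether, $\hat m_*$ has accuracy $C(n^{-1/2}+n^{-(q+1)/(q+4)}+\omega_{q,k}(\eta))$. This completes the case $k=2$.

\smallskip
\emph{Step 6: the case $k=1$ in general.} Let $N_n$ be the number of observations with $w(\Y_i)>2$. Use $\hat m_F$ if $N_n>40n\eta$, and $\hat m_*$ otherwise.

Suppose $\X$ is $(\midd,\spr)$-symmetric. For each $u$, the variable $\spr(s_\X)(u,0)$ is non-negative and symmetric about a point of $[0,1]$, so it is at most $2$ almost surely. Continuity in $u$ gives $\beta=0$. By Markov's inequality, $\hat m_*$ is selected with probability at least $39/40$, and Step 5 applies to it.

Suppose $\X$ is $F$-symmetric. If $\beta\le200\eta$, both estimators have the required accuracy. If $\beta>200\eta$, the binomial variable $N_n$ has mean at least $199n\eta\ge199$. By Chebyshev's inequality, $\hat m_F$ is selected with probability at least $1-4/199>39/40$.

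In each case \eqref{markov} shows that the selected function has $L^2$ error of the required order, outside an event of probability at most $4/25+1/40<1/4$. Step 1 turns it into the desired estimator.
\end{proof}

\section{Concluding remarks}\label{final}

The separate treatment of the two symmetries in \cite{GNT24} cannot be removed without loss. The defining properties of a depth can be met for both notions at once (Theorem \ref{axioms}), but the common center is harder to recover than either center alone (Theorem \ref{minimax}). In the exponent of $\eps$, a bound on the diameter of the center is worth exactly one extra moment, and a bound on the diameter of the observations is worth exactly two.

These are worst-case statements, and the distributions in Theorem \ref{pairs} change with $\eps$. They also use a range that is large compared with the dispersion of the data. If all observations, outliers included, lie in one fixed bounded set, the mean already has error $O(n^{-1/2}+\eps)$ under both notions.

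Two questions remain open. The estimators in the proof of Theorem \ref{minimax} are tuned with $q$, $k$ and $\eps$, and we have not shown that a single sample depth attains all those rates. Also, the lower bounds pass from $\rho_2$ to $d_\infty$, but the sampling upper bounds are proved only for $\rho_2$.

\end{document}
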